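# Fair Decisions from Sampled Scores: A Tight Factor-Two Barrier for Classification Under Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Given group-calibrated scores and their distribution in each group, the most accurate binary classifier satisfying sufficiency can be computed exactly (Benger and Ligett, 2026). In deployment, the distribution is estimated or drifts, and decisions from different fits may be audited together. We show that the optimum is then unattainable, however large the samples. If the optimal sufficient classifier has error $L$, the best error that can be guaranteed while keeping the pooled decisions asymptotically sufficient is exactly $2L/(1+2L)$. This is up to twice the optimum, and up to 8.6 percentage points above it. The lower bound needs only two groups and four perfectly calibrated scores, and the matching procedure handles any number of groups. For two groups with common score values and a known order of base rates, we attain the same error with exact finite-sample sufficiency. Knowing the order is necessary: with three or more score values, an exactly sufficient procedure must favor a group chosen before seeing the data.

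## 1. Introduction and Related Work

Lenders, courts and colleges turn risk scores into binary decisions. Sufficiency asks that a decision carry the same meaning in every protected group, so that the positive predictive value (PPV) and the false omission rate (FOR) agree across groups. Thresholding a calibrated score usually breaks this property (Chouldechova, 2017). Canetti et al. (2019) restore it by deferring some decisions, and Baumann et al. (2022) derive optimal rules for continuous scores. Benger and Ligett (2026) solve the problem for finitely many scores by tracing the boundary of the feasible (PPV, FOR) pairs.

Their algorithm takes the frequency of each score in each group as input. Suppose that every branch of a bank estimates these frequencies from its own applicants, or that a single office updates its rule as the population changes. An auditor then sees a pool of decisions made by different classifiers. For independence and separation, averaging fair classifiers on a given population is harmless, because the constraints are linear. Guarantees averaged over the training sample are already used for independence (Chzhen et al., 2020).

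Sufficiency behaves differently. In the work closest to ours, Grgić-Hlača et al. (2017) observe that a random ensemble of classifiers with equal predictive values need not have equal predictive values. Asiaee and Aryan (2026) show that a fixed classifier generally loses PPV parity when prevalences shift. Neither result limits a procedure designed with pooling in mind. The guarantees of Celis et al. (2019) and the $\Omega(n^{-1/2})$ lower bound of Liu et al. (2019) concern a single fitted predictor, and the losses they describe vanish with more data.

**Our contributions.** We determine how much of the optimal accuracy survives pooling. Write

$$\varphi(L):=\frac{2L}{1+2L}.$$

We construct populations with optimal error $L$ on which every procedure, at every sample size, somewhere has error plus parity violation at least $\varphi(L)$. The bound also holds under drift when the distribution is known at all times. Next, we give a procedure attaining $\varphi(L)$ with vanishing violation, at an explicit rate. Finally, we show that the violation can be made exactly zero for two groups, but only by fixing in advance which group is selected more often.

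Comparing continuous algorithms with a discontinuous optimum is the idea behind topological stability in computational geometry (Meulemans et al., 2018). Our exact construction uses tools from the theory of Bernoulli factories (Keane and O'Brien, 1994; Mossel and Peres, 2005; Paes Leme and Schneider, 2022).

## 2. Preliminaries

Let $Y$ be a binary label and $A$ a finite-valued group, with known probabilities $\lambda_a>0$. In group $a$, the score $S$ takes known distinct values $s^a_1,\dots,s^a_{m^a}$ and is calibrated: $P(Y=1\mid s^a_i,a)=s^a_i$. The *weights* $w^a_i:=P(s^a_i\mid a)$ range over a product of simplices $W$. The base rates are $\pi^a:=\sum_i s^a_iw^a_i$ and $\pi:=\sum_a\lambda_a\pi^a$.

A classifier $R$ is given by its selection rule $x^a_i:=P(R=1\mid s^a_i,a)$. We write $\mu^a,p^a,q^a$ for its selection rate, PPV and FOR in group $a$, and $\mu,p,q$ for the aggregate values. Its error is $\operatorname{err}_w(x):=P(R\ne Y)$.

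**Definition 2.1 (Violations).** The *sufficiency gap* (Liu et al., 2019) is

$$g:=\mathbb E\,\big|P(Y=1\mid R,A)-P(Y=1\mid R)\big|.$$

For two groups, the *parity violation* is $\Gamma:=\max\{|p^1-p^0|,|q^1-q^0|\}$, where an undefined difference counts as zero.

A classifier is sufficient if $g=0$. Let $\operatorname{OPT}(w)$ be the least error of such a classifier, or $\infty$ if none exists. This allows classifiers that are constant on a group, but Proposition 3.3 shows that the lower bound does not depend on them.

**Definition 2.2 (Pooled classifier).** An *$n$-sample procedure* receives $n$ independent labeled examples from each group and outputs a selection rule $\hat x$, possibly at random. Its *pooled classifier* is $x(w):=\mathbb E_w[\hat x]$.

The pooled classifier describes the combined decisions of many independent fits. Summing over the possible samples shows that $x(w)$ is a polynomial in $w$.

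A rule *attains* $(p,q)$ in group $a$ if

$$\sum_i w^a_ix^a_i(s^a_i-p)=0,\qquad \sum_i w^a_i(1-x^a_i)(s^a_i-q)=0. \tag{1}$$

For $q<p$, this is equivalent to selecting mass $\mu^a=(\pi^a-q)/(p-q)$ with mean score $p$. A rule that attains $(p,q)$ in every group is sufficient, and its error is

$$E_w(p,q):=\frac{(\pi-q)(1-p)+(p-\pi)q}{p-q}. \tag{2}$$

Call a rule *strict* if all its entries lie in $(0,1)$. We use the following form of the monotonicity of Benger and Ligett's feasible regions.

**Lemma 2.3.** Suppose a rule attains $(p,q)$ in group $a$, and let $q\le q'\le\pi^a\le p'\le p$ with $q'<p'$. Then some rule attains $(p',q')$ in that group. If $q'<\pi^a<p'$, the new rule can be taken strict whenever the old rule is strict, or both $q<q'$ and $p'<p$.

*Proof.* Within the group, define a joint law by $P(R'=1)=(\pi^a-q')/(p'-q')$ and

$$P(R=1\mid R'=1)=\frac{p'-q}{p-q},\qquad P(R=1\mid R'=0)=\frac{q'-q}{p-q}.$$

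It gives $P(R=1)=\mu^a$, so $R'$ can be drawn given $R$, and $R'$ attains $(p',q')$. If $R'$ is nonconstant, the two probabilities $P(R'=1\mid R)$ are neither both $0$ nor both $1$, so strictness is preserved. If also $q<q'$ and $p'<p$, both probabilities lie in $(0,1)$. ∎

## 3. A Lower Bound for Pooled Classifiers

### 3.1 A Path with Two Optima

Fix $0<L<1/2$ and let $\theta:=\varphi(L)$, so that $2L(1-\theta)=\theta$. Take two equally likely groups with score values $\{0,\theta,1-\theta,1\}$, and define

$$h^0:=(1-2L)\delta_0+2L\,\delta_{1-\theta},\qquad h^1:=(1-2L)\delta_1+2L\,\delta_\theta,$$

where $\delta_s$ is the point mass at $s$. Let $\mathcal P\subset W$ consist of the two segments joining, in order,

$$w_-:=(h^0,\delta_{1-\theta}),\qquad w_*:=(h^0,h^1),\qquad w_+:=(\delta_\theta,h^1).$$

Throughout $\mathcal P$, the base rates are $\pi^0=\theta$ and $\pi^1=1-\theta$. The scores of group 0 are at most $1-\theta$, and those of group 1 are at least $\theta$.

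On the first segment, select all of group 1 and the score $1-\theta$ in group 0. This attains $(1-\theta,0)$ with error $L$. On the second segment, the mirror-image rule attains $(1,\theta)$ with the same error.

These rules are optimal. Write $u:=\mu^0$ and $v:=1-\mu^1$. Every classifier on $\mathcal P$ satisfies

$$\operatorname{err}=\theta+\tfrac12\big[u(1-2p^0)+v(2q^1-1)\big], \tag{3}$$

where a term with zero rate is zero. A sufficient classifier with error below $\theta$ has $p>q$ and, by symmetry, we may assume $u>0$. Then $\pi^1\le p\le1-\theta$, which forces $p=1-\theta$ and $v=0$. Also $up\le\theta$ gives $u\le2L$, so (3) is at least $L$. Hence $\operatorname{OPT}=L$ on $\mathcal P$.

The first optimum selects more than half of the population, and the second selects less than half. Passing between them is costly.

**Lemma 3.1.** Let $w\in\mathcal P$. Suppose that (i) $w=w_-$ and $\mu\le1/2$, or (ii) $w=w_+$ and $\mu\ge1/2$, or (iii) $\mu=1/2$. Then

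$$\operatorname{err}+\min\big\{\Gamma,\sqrt{g/2}\big\}\ \ge\ \varphi(L). \tag{4}$$

*Proof.* Note that $\mu=(1+u-v)/2$. In case (i), we have $u\le v$, $q^1=1-\theta$ and $p^0\le1-\theta$. Thus (3) is at least $\theta+\frac12(v-u)(1-2\theta)\ge\theta$. Case (ii) is symmetric.

In case (iii), $u=v$. Put $\zeta:=\theta-\operatorname{err}$ and assume $\zeta>0$. By (3), $\zeta=ud$, where $d:=p^0-q^1\le1-2\theta$. Hence $u>0$. Also $u<1$, since $u=1$ gives $d=2\theta-1<0$. The base rates give

$$(1-u)q^0=\theta-up^0,\qquad (1-u)p^1=1-\theta-uq^1.$$

Therefore

$$(p^1-p^0)+(q^1-q^0)=\frac{1-2\theta-d+2ud}{1-u}\ge\frac{2\zeta}{1-u},$$

so $\Gamma\ge\zeta$. Each decision has probability $1/2$ and is shared between the groups in proportions $u$ and $1-u$. Consequently,

$$g=u(1-u)\big(|p^1-p^0|+|q^1-q^0|\big)\ge2u\zeta\ge2\zeta^2.\qquad∎$$

**Theorem 3.2 (Lower bound).** For $t\in[0,1]$, let $w(t)\in\mathcal P$, with $w(0)=w_-$ and $w(1)=w_+$. Let $x(t)$ be any classifiers whose overall selection rate under $w(t)$ is continuous in $t$. Then (4) holds for some $t$. In particular, for every $n$ and every $n$-sample procedure, the pooled classifier satisfies (4) at some $w$ with $\operatorname{OPT}(w)=L$.

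*Proof.* If case (i) fails at $t=0$ and case (ii) fails at $t=1$, the selection rate crosses $1/2$. For the last claim, traverse $\mathcal P$ continuously and recall that $x(w)$ is a polynomial. ∎

The ratio $\varphi(L)/L$ tends to $2$ as $L\to0$. The difference $\varphi(L)-L$ peaks at $3/2-\sqrt2\approx0.086$, when the base rates are about $0.29$ and $0.71$. The procedure may know the base rates, the optimal error and both optimal pairs in advance.

### 3.2 Drift and Full Support

The theorem also applies without sampling error. Let the population move along $\mathcal P$ in continuous time, as slowly as desired, and let decisions be audited over a sliding window. Suppose the population rests for at least one window at each of $w_-,w_*,w_+$. The average weights in every window then lie on $\mathcal P$, and the window's selection rate is continuous in time. Thus some window satisfies (4), even if the decision maker knows the entire trajectory.

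Empty score bins and group-wise constant classifiers are not responsible for the bound. Let $\mathcal P_\tau$ be the path obtained by mixing each group's weights with a fraction $\tau$ of the uniform distribution on the four scores.

**Proposition 3.3.** Let $\eta>0$ and let $\tau>0$ be sufficiently small. Every point of $\mathcal P_\tau$ admits a sufficient classifier, nonconstant in both groups, with error at most $L+\eta$. On $\mathcal P_\tau$, the three cases of Lemma 3.1 imply (4) with $\varphi(L)-\eta$ in place of $\varphi(L)$, so the argument of Theorem 3.2 still applies.

The proof is in Appendix A.

For Benger and Ligett's algorithm run on empirical weights, one population suffices. The perturbed $w_*$ is invariant under swapping the groups and replacing $(S,Y)$ by $(1-S,1-Y)$. If ties and degenerate samples are treated symmetrically, the pooled classifier has $\mu=1/2$ for every $n$. Its error tends to $\operatorname{OPT}\le L+\eta$ by Lemma D.1. Hence $\liminf_n\Gamma\ge\varphi(L)-L-2\eta$, although each fitted classifier on its own is asymptotically sufficient.

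## 4. Attaining the Lower Bound

The location of the optimum can jump, so we choose a target that depends only on the optimal error and the base rates. For $0\le\ell<\min\{\pi,1-\pi\}$, let

$$p_\ell:=\frac{\pi}{\pi+\ell},\qquad q_\ell:=\frac{\ell}{1-\pi+\ell}.$$

Both $\pi$ and $1/2$ lie strictly between $q_\ell$ and $p_\ell$. These values bound the PPV and FOR of every classifier with error at most $\ell$, and conceding both bounds at once gives error at most $\varphi(\ell)$.

**Lemma 4.1.** A classifier with error at most $\ell$ has $p\ge p_\ell$ and $q\le q_\ell$. A nonconstant classifier with $p\ge p_\ell$ and $q\le q_\ell$ has error at most $\varphi(\ell)$.

*Proof.* Let $F:=P(R=1,Y=0)$ and $N:=P(R=0,Y=1)$. The two conditions are equivalent to

$$\pi F+\ell N\le\ell\pi,\qquad \ell F+(1-\pi)N\le\ell(1-\pi).$$

Both follow from $F+N\le\ell$, which also excludes constant classifiers. For the second claim, multiply the inequalities by $1-\pi-\ell$ and $\pi-\ell$, respectively, and add. With $\nu:=\pi(1-\pi)$, this gives

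$$F+N\le\frac{\ell(2\nu-\ell)}{\nu-\ell^2}\le\frac{2\ell}{1+2\ell},$$

where the last step uses $4\nu\le1$. ∎

If $\ell\ge\operatorname{OPT}(w)$, Lemmas 2.3 and 4.1 show that the pair

$$\Big(\max\{p_\ell,\max_a\pi^a\},\ \min\{q_\ell,\min_a\pi^a\}\Big) \tag{5}$$

is attainable in every group, with error at most $\varphi(\ell)$. It remains to choose $\ell$ so that it varies little between samples.

**Theorem 4.2 (Upper bound).** Allow any number of groups. Let $0<\gamma\le1/2$, $M:=\sum_am^a$ and $\rho:=\gamma^{-1}(M/n)^{1/4}$. There is an $n$-sample procedure, using no labels, whose pooled classifier satisfies

$$g\le8\rho,\qquad \operatorname{err}\le\varphi(\operatorname{OPT}(w))+4\rho$$

for every $w\in W$ with $\operatorname{OPT}(w)\le\min\{\pi,1-\pi\}-\gamma$.

The proof is in Appendix B. The hypothesis says that some sufficient classifier beats both constant decisions by $\gamma$. It holds on $\mathcal P$ with $\gamma=1/2-L$, so the two theorems match for every $L\in(0,1/2)$.

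## 5. Exact Sufficiency from Finite Samples

We now ask whether the gap can be exactly zero. Consider two groups and write $\Delta:=\pi^1-\pi^0$.

**Theorem 5.1 (Favored group).** Suppose that a score value $s$ of group 0 lies strictly between score values $s_-<s_+$ of group 1, and let $\sigma:=\min\{s-s_-,s_+-s\}$. Suppose the pooled classifier of an $n$-sample procedure has $g\le2\lambda_0\lambda_1\varepsilon$ on $W$, where $0\le\varepsilon<\sigma/(16\sqrt n)$. Then there is a fixed group $b$ such that $\mu^b>\mu^{1-b}$ whenever $|\Delta|>\varepsilon$.

Appendix C gives the proof and shows that the order $n^{-1/2}$ is tight. For $\varepsilon=0$, it is enough to assume sufficiency on a nonempty open subset of $W$. After clearing denominators, sufficiency consists of two polynomial identities in $w$, which then hold everywhere.

Under sufficiency, $\Delta=(\mu^1-\mu^0)(p-q)$. Thus, when the favored group has the lower base rate, $p<q$: rejected individuals are more likely to be positive than selected ones. An exactly sufficient procedure can therefore be accurate for only one order of the base rates. For that order, exactness has no further asymptotic cost.

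**Theorem 5.2 (Exact attainment).** Suppose the two groups have the same $m\ge2$ score values. Let $O$ be the set of $w$ with all weights positive, $\pi^0<\pi^1$ and $\operatorname{OPT}(w)<\min\{\pi,1-\pi\}$. Fix a compact $K\subset O$ and $\eta>0$. For all sufficiently large $n$, there is an $n$-sample procedure, using no labels, whose pooled classifier

1. is exactly sufficient at every $w\in W$;
2. has error at most $\varphi(\operatorname{OPT}(w))+\eta$ at every $w\in K$;
3. has error at most $\operatorname{OPT}(w)+\eta$ on $K$, outside a set of Lebesgue measure at most $\eta$.

The proof is in Appendix D. Since $\mathcal P_\tau\subset O$ for small $\tau$, the function $\varphi$ cannot be improved and the exceptional set cannot be removed.

## 6. Conclusion

Sufficiency has a cost that is invisible when one classifier is fitted to one known population. When decisions are pooled across samples or over time, the optimal error $L$ can rise to $2L/(1+2L)$, and for sampled populations this bound is exact. The cause is that the optimum can move between distant (PPV, FOR) pairs, while the pooled classifier must pass through the region between them.

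These are worst-case results for the 0–1 loss, and they do not contradict guarantees conditioned on a single training sample. We have not optimized the rate in Theorem 4.2, and Theorem 5.2 gives no explicit sample size.

## A. Proof of Proposition 3.3

On $\mathcal P_\tau$ we have $\pi=1/2$ and $\pi^1=1-\theta-\tau(1/2-\theta)$. Consider the first segment, on which the weights of group 0 are fixed. Selecting $S\ge1-\theta$ in that group gives a PPV above $1-\theta$ and an FOR $q_\tau\to0$. Let $p_\tau:=\pi^1+\tau^2$, which is below $1-\theta$ for small $\tau$.

Group 0 attains $(p_\tau,q_\tau)$ by Lemma 2.3. Group 1 attains it by rejecting mass $\tau^2/(p_\tau-q_\tau)$ with mean score $q_\tau$. For small $\tau$, this mass can be taken from the scores $0$ and $1$, each of which has weight at least $\tau/4$. Both rules are nonconstant, and by (2) the error tends to $L$. The second segment is symmetric.

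Suppose the second claim fails along a sequence $\tau\to0$. Pass to a subsequence on which the same case of Lemma 3.1 applies and the weights and rules converge. The limit lies on $\mathcal P$ and satisfies that case. The functions $\operatorname{err}$ and $g$ are continuous in $(w,x)$, and $\Gamma$ is lower semicontinuous. The limit therefore violates (4), a contradiction. ∎

## B. Proof of Theorem 4.2

We may assume $\rho\le1$. Let $c_w(x;p,q)$ be the sum of the absolute values of the two expressions in (1), averaged over groups with weights $\lambda_a$. It is convex in $x$ and 1-Lipschitz in $(p,q)$ for the maximum norm. The triangle and Jensen inequalities give $g\le2c_w(x;p,q)$ for every pair $(p,q)$.

**The procedure.** For $\ell\ge0$, let $T_w(\ell)$ be the pair (5) evaluated at the truncated level $\max\{0,\min\{\ell,\pi-\gamma,1-\pi-\gamma\}\}$, with $0/0:=1/2$. Define

$$V_w(\ell):=\min_x\max\big\{c_w(x;T_w(\ell)),\ \operatorname{err}_w(x)-\varphi(\ell)\big\},\qquad \bar V_w(\ell):=\sup_{\ell'\ge\ell}V_w(\ell').$$

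Each $V_w(\ell)$ is the value of a linear program. The function $\bar V_w$ is bounded, nonnegative, continuous and nonincreasing, so $\bar V_w(\ell)=\rho\ell$ has a unique solution $\ell(w)$. Given the empirical weights $\hat w$, the procedure computes $\hat\ell:=\ell(\hat w)$ and outputs a minimizer $\hat x$ in $V_{\hat w}(\hat\ell)$.

**Analysis.** Fix $w$ as in the theorem and write $\ell^*:=\ell(w)$. Since (5) is attainable, $V_w(\ell)=0$ for all $\ell\ge\operatorname{OPT}(w)$. Hence $\ell^*\le\operatorname{OPT}(w)\le1/2$.

Let $r:=\max_a\|\hat w^a-w^a\|_1$. By Cauchy–Schwarz, $\mathbb E r^2\le M/n$, so $\mathbb Er\le\gamma^2\rho^2$. Replacing $w$ by $\hat w$ changes $c$, $\operatorname{err}$ and each base rate by at most $r$. For nonnegative numbers,

$$\Big|\frac{y}{y+z}-\frac{y'}{y'+z'}\Big|\le\frac{\max\{|y-y'|,|z-z'|\}}{y+z}.$$

Since $\pi,1-\pi\ge\gamma$, it follows that

$$\|T_{\hat w}(\ell')-T_w(\ell)\|_\infty\le\max\{r,|\ell'-\ell|\}/\gamma. \tag{6}$$

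Thus $V_{\hat w}$ and $V_w$ differ by at most $2r/\gamma$ everywhere, and so do $\bar V_{\hat w}$ and $\bar V_w$. Monotonicity gives $|\hat\ell-\ell^*|\le2r/(\gamma\rho)$. In particular,

$$V_{\hat w}(\hat\ell)\le\rho\hat\ell\le\rho/2+2r/\gamma.$$

Now use (6), the fact that $\varphi$ is 2-Lipschitz, and $\gamma\le1/2$. Both $c_w(\hat x;T_w(\ell^*))$ and $\operatorname{err}_w(\hat x)-\varphi(\ell^*)$ are at most

$$\frac\rho2+\frac{2r}\gamma+r+\frac{2r}{\gamma^2\rho}.$$

The expectation of this quantity is at most $4\rho$. The pair $T_w(\ell^*)$ does not depend on the sample, so convexity transfers both bounds to $\mathbb E[\hat x]$. ∎

## C. Proof of Theorem 5.1

Write $\alpha^a_j:=P(R=j\mid a)$ and $d_j:=P(Y=1\mid R=j,A=1)-P(Y=1\mid R=j,A=0)$. Omitting terms with $\alpha^0_j\alpha^1_j=0$, we have

$$\varepsilon\ge\frac{g}{2\lambda_0\lambda_1}=\sum_j\frac{\alpha^0_j\alpha^1_j}{\lambda_0\alpha^0_j+\lambda_1\alpha^1_j}|d_j|\ge\sum_j\alpha^0_j\alpha^1_j|d_j|. \tag{7}$$

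If $\mu^0=\mu^1$, the first sum is at least $|\Delta|$. Hence $\mu^1-\mu^0$ has a constant nonzero sign on each of the convex sets $\{\Delta>\varepsilon\}$ and $\{\Delta<-\varepsilon\}$. Suppose that these signs differ.

Let $w^0=\delta_s$, and let $w^1$ be the distribution on $\{s_-,s_+\}$ with mean $z$. Write $u(z):=\mu^0$. Here $\sum_j\alpha^1_jd_j=z-s$ whenever $0<u<1$, so (7) gives

$$\min\{u(z),1-u(z)\}\,|z-s|\le\varepsilon. \tag{8}$$

At $z=s_\pm$, (7) also gives $\mu^0\mu^1+(1-\mu^0)(1-\mu^1)\le\varepsilon/\sigma<1/2$. Thus $\mu^0$ and $\mu^1$ lie on opposite sides of $1/2$ at both endpoints. Since their order changes, $u(z_0)=1/2$ for some $z_0$. By (8), $|z_0-s|\le2\varepsilon<\sigma/8$.

The law of a label given its score does not depend on $z$. Therefore $u(z)$ is the expectation of a fixed $[0,1]$-valued function of the $n$ scores sampled from group 1. Differentiating their likelihood and applying Cauchy–Schwarz yields

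$$|u'(z)|\le\frac12\sqrt{\frac{n}{(z-s_-)(s_+-z)}}\le\frac{\sqrt n}\sigma\qquad\text{for }|z-s|\le\sigma/2.$$

Move from $z_0$ away from $s$ by $\sigma/(4\sqrt n)$. At the new point $u\in[1/4,3/4]$, so (8) gives $\varepsilon\ge\sigma/(16\sqrt n)$, a contradiction. ∎

For tightness, select the entire group with the larger empirical mean score and reject the other. By Hoeffding's inequality, the order is wrong with probability at most $e^{-n\Delta^2}$. Applying $g\le2c_w$ with the two base rates as the pair gives $g\le2|\Delta|e^{-n\Delta^2}\le n^{-1/2}$. Whenever $|\Delta|>n^{-1/2}$, this procedure favors whichever group has the higher base rate.

## D. Proof of Theorem 5.2

### D.1 A Continuous Choice of Pairs

Call a pair $q<p$ *strict at $w$* if a strict rule attains it in both groups. For $w\in O$, such a pair satisfies $q<\pi^0<\pi^1<p$.

**Lemma D.1.** The set $O$ is open. On $O$, the function $\operatorname{OPT}$ is continuous and equals the infimum of $E_w$ over strict pairs.

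*Proof.* Fix $w\in O$ and an optimal rule $x$, attaining $(p,q)$. By Lemma 4.1, $q<p$, so $s_{\min}\le q\le\pi^0<\pi^1\le p\le s_{\max}$.

For small $\xi>0$, some rule $x'$ attains $(\pi^1+\xi,\pi^0-\xi)$. It selects mass $O(\xi)$ from group 0 and rejects mass $O(\xi)$ from group 1, using the two extreme scores to obtain the required means.

In a group where $x$ is nonconstant, replace it by $(1-\tau)x+\tau x'$. If $x$ rejects a whole group, that group is 0 and $q=\pi^0$. In this case, select its score $s_{\max}$ with probability $\tau$ instead. Treat a wholly selected group symmetrically.

Each group now attains a pair with $p^a>\pi^1$ and $q^a<\pi^0$. As $\tau\to0$, we have $\liminf p^a\ge p$ and $\limsup q^a\le q$. Lemma 2.3 therefore gives strict pairs converging to $(p,q)$, which proves the claim about the infimum.

A strict pair remains strict at nearby weights, since its two linear equations in each group can be restored by small changes in two entries of the rule. Thus $\operatorname{OPT}$ is upper semicontinuous at $w$, and $O$ is open. Lower semicontinuity follows from compactness of the set of rules and continuity of $g$ and $\operatorname{err}$. ∎

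**Lemma D.2.** Let $K'\subset O$ be compact and $\eta>0$. There is a continuous choice of strict pairs on $K'$ with error at most $\varphi(\operatorname{OPT})+2\eta$ everywhere, and at most $\operatorname{OPT}+\eta$ outside a set of measure $\eta$.

*Proof.* By Lemma D.1, every point of $K'$ has a neighborhood on which one fixed pair is strict and has error below $\min\{\operatorname{OPT}+\eta,\pi,1-\pi\}$. Cover $K'$ by finitely many closed cubes $Q_j$ from a fine grid in the affine hull of $W$. For small $\xi>0$, the $\xi$-neighborhood of each cube lies in one such neighborhood. Let $(p_j,q_j)$ be its pair, put $\chi_j(w):=\max\{0,1-\operatorname{dist}(w,Q_j)/\xi\}$, and define

$$p(w):=\min_j\{p_j+1-\chi_j(w)\},\qquad q(w):=\max_j\{q_j-1+\chi_j(w)\}.$$

Call $j$ active if $\chi_j(w)>0$. Some $j$ has $\chi_j(w)=1$, so only active indices matter. For that $j$, we have $\pi^1<p(w)\le p_j$ and $q_j\le q(w)<\pi^0$. The chosen pair is thus strict by Lemma 2.3.

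Let $\ell$ be the largest error of an active pair. Lemma 4.1 gives $p(w)\ge p_\ell$ and $q(w)\le q_\ell$, and hence error at most $\varphi(\ell)\le\varphi(\operatorname{OPT})+2\eta$. Outside the $\xi$-neighborhood of the cube boundaries, only one index is active and its pair is chosen. The measure of this neighborhood tends to zero with $\xi$. ∎

### D.2 Implementing Polynomial Rules

We need a standard consequence of unbiased polynomial estimation, related to Pólya's positivity theorem as used by Mossel and Peres (2005).

**Lemma D.3.** Let $f=w^kP$, where $w^k$ is a monomial and $P$ is a polynomial, and suppose $P>0$ and $f<1$ on $W$. For all large $n$, some $[0,1]$-valued function of the sampled scores has expectation $f(w)$ for every $w\in W$.

*Proof.* Let $N^a_i$ be the score counts and let $(N)_j$ denote a falling factorial. The monomial $w^j$ has the unbiased estimator

$$\prod_a\frac{\prod_i(N^a_i)_{j^a_i}}{(n)_{\sum_i j^a_i}}.$$

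Extend this linearly. For a fixed polynomial, the estimator differs from its value at $\hat w$ by $O(1/n)$, uniformly over samples. Thus the estimator of $f$ is below $1$ for large $n$. It vanishes unless $N\ge k$ coordinatewise. When $N\ge k$, it is the product of the estimator of $w^k$ and the estimator of $P$ computed from the counts $N-k$. Both are positive for large $n$. ∎

### D.3 An Exactly Sufficient Polynomial Rule

For any real $b$ and $D$, put $q:=\pi^0-b\Delta$ and

$$u^0:=bD,\qquad t^0:=b(Dq+\Delta),\qquad u^1:=1-(1+b)D,\qquad t^1:=qu^1. \tag{9}$$

Suppose a rule selects mass $u^0$ from group 0 and rejects mass $u^1$ from group 1, and that these portions contain positive-label masses $t^0$ and $t^1$. The (mass, positive mass) vectors of the two selected parts are then $b(D,Dq+\Delta)$ and $(1+b)(D,Dq+\Delta)$. Those of the two rejected parts are multiples of $(1,q)$. Hence the rule is sufficient, whatever the values of $b$ and $D$. This freedom lets us approximate them without losing exactness.

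**Extending the target to $W$.** Choose a compact $K'\subset O$ containing $K$ in its interior, and apply Lemma D.2 with $\eta/3$. Write its pairs as $(\pi^1+c_*\Delta,\ \pi^0-b_*\Delta)$, where $b_*,c_*>0$ are continuous. Let $\chi:W\to[0,1]$ be continuous, equal to $1$ on $K$, and supported in the interior of $K'$. Let $Z:=\prod_{a,i}w^a_i$, and fix $0<\kappa<1/2$ below the minima of $b_*$ and $c_*$. Define

$$b:=(1-\chi)\kappa Z+\chi b_*,\qquad c:=(1-\chi)\kappa Z+\chi c_*,\qquad D:=\frac1{1+b+c}.$$

We can write

$$b=\kappa Z+Z^2\beta_1,\qquad D=1-2\kappa Z+Z^2\beta_2 \tag{10}$$

with $\beta_1,\beta_2$ continuous on $W$. Indeed, $Z>0$ on $K'$, and where $\chi=0$ we may take $\beta_1=0$ and $\beta_2=4\kappa^2D$.

Substituting (10) into (9) gives

$$u^a=\kappa Z+Z^2U^a,\qquad t^a=\kappa Z\pi^{1-a}+Z^2T^a,$$

where $U^a$ and $T^a$ are polynomials in $(w,\beta_1,\beta_2)$.

**Choosing the rule.** We select score $s_i$ in group 0 with probability $f^0_i$ and reject it in group 1 with probability $f^1_i$, where

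$$f^a_i:=\frac{Z}{w^a_i}\,w^{1-a}_i\,P^a_i,\qquad P^a_i:=\kappa+\frac{Z}{w^{1-a}_i}\,y^a_i.$$

The quotients are monomials, and the $y^a_i$ are unknowns. We have $w^a_if^a_i=\kappa Zw^{1-a}_i+Z^2y^a_i$. The leading term thins one group to match the score distribution of the other, an idea used for deferrals by Canetti et al. (2019). The rule is valid and realizes (9) provided that

$$\sum_iy^a_i=U^a,\qquad\sum_is_iy^a_i=T^a,\qquad P^a_i>0,\qquad f^a_i<1. \tag{11}$$

This system has a solution at every $w\in W$:

- If $\chi(w)=0$, then $U^a=-2\kappa^2D$ and $T^a=-\kappa^2D(\pi^0+\pi^1)$. Take $y^a_i=-\kappa^2D(w^0_i+w^1_i)$. The equations hold, $\kappa-2\kappa^2\le P^a_i\le\kappa$, and $f^a_i\le\kappa$.
- If $\chi(w)>0$, then $Z>0$, $0<b\le b_*$ and $0<c\le c_*$. By Lemma 2.3, the pair $(\pi^1+c\Delta,\pi^0-b\Delta)$ is strict. Its rule has $\mu^0=bD$, $1-\mu^1=cD$ and PPV $q+\Delta/D$, so it realizes (9). Solving for $y$ gives (11).

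**Polynomial approximation.** In each group, use the two equations in (11) to eliminate $y^a_1$ and $y^a_m$. Their coefficient matrix is constant and invertible. What remains is a finite system of strict inequalities, affine in the free coordinates and continuous in $w$. A solution at one point remains a solution nearby, and each solution set is convex. A partition of unity therefore gives a continuous solution on $W$. By compactness, the inequalities have uniform slack.

By the Weierstrass theorem, replace $\beta_1$, $\beta_2$ and the free coordinates by uniformly close polynomials. Recompute $U^a$, $T^a$ and the eliminated coordinates, which are now polynomials as well. The equations in (11) hold exactly, and the inequalities persist.

The resulting rule realizes (9) for the new $b$ and $D$ given by (10), so it is sufficient throughout $W$. Its error is affine in $(u^a,t^a)$. For a close enough approximation, it is therefore within $\eta/3$ of the error in Lemma D.2 on $K$. Finally, Lemma D.3 implements every $f^a_i$ from $n$ unlabeled scores per group, for all sufficiently large $n$. ∎
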